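# Metric Projections Obtained by Clipping the Eigenvalues of One Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Sun expressed the metric projection over a symmetric cone as a linear image of the positive part of a symmetric matrix that depends linearly on the point. We determine all closed convex sets in finite dimensions whose metric projection has such an expression, allowing arbitrary affine maps and matrices of any size. They are the orthogonal products of points, lines, symmetric cones and certain norm balls. These balls come from Euclidean Jordan algebras, from symmetric spaces, and from the isoparametric hypersurfaces with four principal curvatures, including all the inhomogeneous ones. In particular, the existence of such a formula characterizes symmetric cones among the pointed closed convex cones with interior points.

## 1 Introduction

This paper concerns the reduction of metric projections to the projection over the positive semidefinite cone. We begin with the reduction that is known for symmetric cones, referring to [7] for Euclidean Jordan algebras.

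Let $\mathbb V$ be an $n$-dimensional real inner product space, and let $\Pi_C$ be the metric projection over a nonempty closed convex set $C\subseteq\mathbb V$. Let $\mathbb S^m$ be the space of real symmetric $m\times m$ matrices. For $\phi:\mathbb R\to\mathbb R$, the matrix $\phi(X)$ is obtained by applying $\phi$ to the eigenvalues of $X\in\mathbb S^m$. The function $t_+=\max(t,0)$ gives the projection $X_+$ of $X$ over the positive semidefinite cone.

Suppose that $\mathbb V$ is a Euclidean Jordan algebra with unit $e$, inner product $\operatorname{tr}(x\cdot y)$ and cone of squares $\mathcal K$. Every $x$ has a spectral decomposition $x=\sum_j\lambda_j(x)c_j$, and Löwner's operator is $\phi_{\mathbb V}(x)=\sum_j\phi(\lambda_j(x))c_j$. Let $\mathcal L(x)$ be the symmetric operator $y\mapsto x\cdot y$. Sun and Sun [20, (38) and (39)] observed that

$$\phi_{\mathbb V}(x)=\phi(\mathcal L(x))e,\qquad\text{and so}\qquad \Pi_{\mathcal K}(x)=\mathcal L(x)_+e. \tag{1}$$

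This identity transfers the strong semismoothness of $X\mapsto X_+$ [19] to every symmetric cone, including the exceptional one. We ask which convex sets admit an identity of this kind.

**Definition 1** *A map $\Phi$ on $\mathbb V$ is a* clipping map *if $\Phi(x)=\mathcal B(A(x)_+)$ for some $m$, some affine map $A:\mathbb V\to\mathbb S^m$ and some affine map $\mathcal B$ on $\mathbb S^m$. A nonempty closed convex set $C$ is* clippable *if $\Pi_C$ is a clipping map.*

We assume no symmetry of $C$ and no relation between $C$ and $\{x:A(x)\succeq0\}$. The matrix $A(x)$ may be indefinite for every $x$.

Our main result, Theorem 12, lists all clippable sets. The clippable cones are exactly the orthogonal sums of a subspace and a symmetric cone. The bounded clippable sets include order intervals and spectral norm balls of matrices, as one would expect. They also include the convex hull of either focal submanifold of any isoparametric hypersurface with four principal curvatures in a sphere. Infinitely many of these hypersurfaces are not orbits of any group of isometries [8].

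Earlier work gives projection formulas for sets that are already known to have a spectral structure. See [3, 6] for matrices, [13] for Cartan decompositions and [15] for cones of isometric hyperbolic polynomials. In the opposite direction, Chen, Ma and Sun [4] found slices of the semidefinite cone whose projections are not strongly semismooth, so these slices are not clippable. We know of no earlier converse to (1), even for cones. Our main task is to recover a spectral decomposition from the mere existence of the formula. The explicit list then follows from the published classification of isoparametric submanifolds.

Section 2 collects the tools. In Section 3 we construct eigenvalues and frames for an arbitrary clippable set. Section 4 contains the classification and its consequences, and Section 5 lists some open questions.

## 2 The Basic Tools

### 2.1 Clipping Maps

Affine maps are clipping maps, since $t=t_+-(-t)_+$. Block diagonal matrices show that linear combinations of clipping maps are clipping maps. Thus the clipping maps are exactly the maps

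$$\Phi(x)=a(x)+\mathcal B|A(x)|, \tag{2}$$

with $a,A$ affine and $\mathcal B$ linear. They include $\phi(A(x))$ for every continuous $\phi$ with finitely many linear pieces. Complex and quaternion Hermitian matrices may be used through their real forms. Clippability is preserved by similarities and orthogonal products, and $C$ is clippable in $\mathbb V$ if and only if it is clippable in its affine hull.

The directional derivative of $|\cdot|$ at $X$ in the direction $H$ is a linear function of $H$ plus $|PHP|$, where $P$ is the orthogonal projection onto $\ker X$ [19]. Hence, for the map (2), $\Phi'(z;h)-\Phi'(z;-h)$ is linear in $h$, and

$$\Phi'(z;h)+\Phi'(z;-h)=2\mathcal B\,|P(z)A'(h)P(z)|. \tag{3}$$

Here $A'$ is the linear part of $A$, and $P(z)$ is the orthogonal projection onto $\ker A(z)$. We also recall that $\Pi_C'(p;\cdot)$ is the projection over the tangent cone $T_C(p)$ when $p\in C$ [24].

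We use Rellich's theorem [18] in two forms. A real-rooted monic polynomial whose coefficients are analytic on an interval has analytic roots there. A symmetric matrix that is analytic on an interval has analytic eigenvalues and an analytic orthonormal eigenbasis there. By scaling, the first form gives meromorphic roots when the coefficients are meromorphic.

### 2.2 Totally Real Functions

An analytic function $g$ on a connected open subset of $\mathbb V$ is *totally real* if it is algebraic over the field of rational functions, and its minimal polynomial $q(t,x)$ has only real roots in $t$ for all $x\in\mathbb V$ outside a proper algebraic set. We always clear the denominators of $q$. The local analytic roots of $q$ are the *conjugates* of $g$.

Derivatives of $g$ are rational in $(x,g)$, and conjugation respects algebraic operations and differentiation. Therefore rational expressions in totally real functions and their derivatives are totally real, and conjugates satisfy the same algebraic differential equations. Every conjugate of a symmetric matrix with totally real entries is real symmetric. So the eigenvalues and eigenprojections of such a matrix are totally real wherever they are analytic.

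The next lemma is a standard extension of Rellich's theorem (cf. [12]).

**Lemma 2** *Let $q$ be the minimal polynomial of a totally real function. Let $\delta$ be a squarefree polynomial divisible by every irreducible factor of the leading coefficient and the discriminant of $q$. Suppose that $\delta(z)=0$ and $\nabla\delta(z)\ne0$. Then a conjugate that is bounded on one side of $\{\delta=0\}$ near $z$ extends analytically to a neighborhood of $z$.*

**Proof.** Take local coordinates $(x',\delta)$. The roots of $q$ form an unramified covering of a complex polydisc minus $\{\delta=0\}$. They are therefore Laurent series in a root of $\delta$, with coefficients holomorphic in $x'$. Rellich's theorem, applied for each real $x'$, excludes fractional powers. Boundedness excludes negative powers. $\square$

Since $\delta$ is squarefree, the excluded set $\{\delta=0,\ \nabla\delta=0\}$ has dimension at most $n-2$.

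We need three elementary facts about an analytic function $f$. First, if $\nabla^2f$ has constant rank near $x$, then

$$\nabla f\text{ and }\ker\nabla^2f\text{ are constant near }x\text{ on }x+\ker\nabla^2f(x). \tag{4}$$

Indeed, the image of $\nabla f$ is locally a manifold. The tangent space $\ker\nabla^2f$ of a fiber is the normal space of that manifold at the image point, so it is constant along the fiber.

Second, if $\|\nabla f\|^2=2f$, then $\nabla^2f\,\nabla f=\nabla f$. Hence the flow of $\nabla f$ at time $\log(1+s)$ is $x\mapsto x+s\nabla f(x)$, and for small $s$,

$$\nabla f(x+s\nabla f(x))=(1+s)\nabla f(x). \tag{5}$$

Third, let $e_1,\dots,e_n$ be an analytic orthonormal eigenframe of $\nabla^2f$, with eigenvalues $\mu_1,\dots,\mu_n$. Differentiating the eigenvalue equations gives

$$f'''[h,e_a,e_a]=\mu_a'h,\qquad f'''[h,e_a,e_b]=(\mu_a-\mu_b)\langle e_a'h,e_b\rangle\quad(a\ne b). \tag{6}$$

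By the symmetry of $f'''$,

$$\mu_a'e_b=(\mu_a-\mu_b)\langle e_a'e_a,e_b\rangle\qquad(a\ne b). \tag{7}$$

The following lemma is an algebraic counterpart of the fact that taut submanifolds are Dupin [17].

**Lemma 3** *Let $f$ be totally real with $\|\nabla f\|^2=2f$. Then every analytic orthonormal eigenframe of $\nabla^2f$ satisfies $\mu_b'e_b=0$ for all $b$.*

**Proof.** If $\mu_b\equiv\mu_a$ for some $a\ne b$, use (7). Otherwise, suppose that the conclusion fails. We can then choose $x_0$ at which $\mu:=\mu_b(x_0)$ is simple, $\mu\notin\{0,1\}$, and $\beta:=\mu_b'e_b\neq0$. Put

$$u=e_b(x_0),\qquad g=\langle u,\nabla f\rangle,\qquad \Theta(x)=x-\nabla f(x)/\mu .$$

Let $q$ be the minimal polynomial of $g$. By (5), $q((1+s)g(x),x+s\nabla f(x))=0$ for small $s$, hence for all $s$. Taking $s=-1/\mu$, we obtain for all complex $x$ near $x_0$

$$q\big((1-1/\mu)g(x),\Theta(x)\big)=0. \tag{8}$$

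The operator $\Theta'(x_0)$ annihilates $u$ and is invertible on $u^\perp$. The implicit function theorem and a change of parameter give a real analytic curve $x(\tau)=x_0+\tau u+O(\tau^2)$ with

$$\Theta(x(\tau))=\Theta(x_0)-\frac{\beta}{2\mu}\tau^2u .$$

Let $\tau\ne0$ be small and purely imaginary. Then $\Theta(x(\tau))$ is real, while $g(x(\tau))=g(x_0)+\mu\tau+O(\tau^2)$ is not. Moreover, $\Theta'(x(\tau))$ is invertible, because $\mu_b(x(\tau))=\mu+\beta\tau+O(\tau^2)$. By (8), $q(\cdot,y)$ has a nonreal root for all real $y$ in an open set. This is a contradiction. $\square$

### 2.3 Isoparametric Families

A submanifold of $\mathbb V$ is *isoparametric* if its normal bundle is flat and its principal curvatures along every local parallel normal field are constant. We include the trivial case of a point. The following facts are due to Terng [21, 22]; see also [16, Chapter 6].

**Theorem 4** *Let $M$ be a connected isoparametric submanifold, and let $\mathfrak a$ be its affine normal space at $\bar x\in M$.*

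(i) *$M$ is open in a complete connected isoparametric submanifold $\tilde M$. The sets $\{x+\xi(x):x\in\tilde M\}$, with $\xi$ a parallel normal field, partition $\mathbb V$. Each of them meets $\mathfrak a$ in one orbit of a finite reflection group $W$, and $\bar x$ lies in an open chamber of $W$. These sets are called the leaves of an isoparametric family.*

(ii) *Let $\gamma(x)$ be the point of the closed chamber on the leaf of $x$. The distance from $x$ to the leaf of $y$ is $\|\gamma(x)-\gamma(y)\|$. The preimage under $\gamma$ of the open chamber is open, dense and connected, and $\gamma$ is analytic on it.*

(iii) *Put the origin at a fixed point of $W$. The family is the orthogonal product of a space forming a single leaf, the fixed space of $W$ divided into points, and one family for each irreducible factor of $W$. The leaves of these irreducible families lie in spheres about the origin.*

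Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be a Cartan decomposition of a noncompact simple real Lie algebra, and let $K$ be the connected adjoint group corresponding to $\mathfrak k$. The $K$-orbits in $\mathfrak p$ form an irreducible family, which we call the *orbit family* of $\mathfrak g$. Here $\mathfrak a$ is a maximal abelian subspace of $\mathfrak p$ and $W$ is the Weyl group.

**Theorem 5** *Consider an irreducible family whose group $W$ has rank $r$.*

(i) *If $r=1$, the leaves are concentric spheres.*

(ii) ([14]) *If $r=2$ and $|W|=2g$, the regular leaves are hypersurfaces of spheres with $g$ distinct principal curvatures. The leaves are the joint level sets of $\|x\|$ and the Cartan–Münzner polynomial $Q$. On $\mathfrak a$ one has $Q=\|x\|^g\cos g\theta$, with $\theta$ measured from a reflection line.*

(iii) ([1]) *If $g=3$, the leaves are the isospectral sets of traceless elements in a simple Euclidean Jordan algebra of rank three.*

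(iv) ([2, 5, 10]) *If $g=4$, then either the family is the orbit family of $\mathfrak{so}(5,\mathbb C)$ or $\mathfrak{so}^*(10)$, or it is of the Clifford type of [8]. In the latter case, up to sign,*

$$Q(x)=2\sum_{i=0}^k\langle S_ix,x\rangle^2-\|x\|^4,\qquad S_i=S_i^T,\quad S_iS_j+S_jS_i=2\delta_{ij}I. \tag{9}$$

(v) ([23]) *If $r\ge3$, the family is an orbit family.*

## 3 Walls, Eigenvalues and Frames of a Clippable Set

Throughout this section, $C\neq\mathbb V$ is clippable and has interior points. Put

$$F=\tfrac12\operatorname{dist}(\cdot,C)^2,\qquad G=\nabla F=I-\Pi_C .$$

Then $\|\nabla F\|^2=2F$, and $0\preceq G'\preceq I$ wherever $G'$ exists. Write $G$ in the form (2). For a unit vector $\nu$, define the *jump*

$$\kappa(z,\nu):=\langle G'(z;\nu)+G'(z;-\nu),\nu\rangle=2\big\langle\mathcal B|P(z)A'(\nu)P(z)|,\nu\big\rangle. \tag{10}$$

We first describe the walls across which $G$ fails to be analytic.

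**Proposition 6** *There are an algebraic set $Y$ of dimension at most $n-2$ and a semialgebraic analytic hypersurface $\Sigma$, closed in $\mathbb V\setminus Y$, such that $G$ is analytic outside $\Sigma\cup Y$. Moreover, $\Sigma$ has an analytic unit normal field $\nu$ with the following properties at each $z\in\Sigma$.*

(i) *$\kappa(z,\nu(z))=1$. The local signed distance $d$ to $\Sigma$, oriented by $\nu$, is totally real, and $G-d_+\nabla d$ is analytic near $z$.*

(ii) *$G(z+t\nu(z))=G(z)+t_+\nu(z)$ for all $t>-\varepsilon$, where $\varepsilon>0$ is locally uniform in $z$.*

(iii) *$\langle\nu(z),x-z\rangle\le0$ for all $x\in C$.*

**Proof.** Apply Lemma 2 to the eigenvalues and eigenprojections of $A(x)$. Choose one $\delta$ for all of them, vanishing also wherever $A(x)$ drops rank, and let $Y=\{\delta=0,\nabla\delta=0\}$. Near a point of $\{\delta=0\}\setminus Y$, the function $F$ agrees on the two sides with totally real functions $F_1,F_2$. Both are analytic in a full neighborhood and satisfy $\|\nabla F_i\|^2=2F_i$. Let $\Sigma$ be the union of those components of $\{\delta=0\}\setminus Y$ along which $F_1\not\equiv F_2$.

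We work near $z\in\Sigma$, with $\nu$ pointing into side 2 and $H_i=\nabla^2F_i$. Write

$$F_2-F_1=d^{\,l}w,$$

where $w$ does not vanish identically on $\Sigma$. Since $F$ is continuously differentiable, $l\ge2$, and on $\Sigma$ we have $H_2-H_1=\kappa\,\nu\nu^T$.

*Step 1: the jump is an integer.* Compare the coefficients of $d^{\,l-1}$ in

$$\langle\nabla F_1+\nabla F_2,\nabla(F_2-F_1)\rangle=2(F_2-F_1).$$

This shows that $\langle G,\nu\rangle=0$ on $\Sigma$. Hence the flow in (5) preserves $\Sigma$. For small $s$, the point $z(s)=z+sG(z)$ lies in $\Sigma$, with normal

$$\omega(s)=\det(I+sH_1(z))\,(I+sH_1(z))^{-1}\nu(z),$$

which is a polynomial in $s$. Differentiating (5) gives

$$H_i(z(s))=(1+s)H_i(z)(I+sH_i(z))^{-1}.$$

Taking traces, we find that the jump at $z(s)$ is

$$\kappa(s)=\sum_\mu k_\mu\frac{(1+s)\mu}{1+s\mu}, \tag{11}$$

where $k_\mu$ is the multiplicity of $\mu$ in $H_2(z)$ minus its multiplicity in $H_1(z)$.

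By Rellich's theorem, $P(z(s))$ agrees outside a discrete set with an analytic projection $P(s)$ on $\mathbb R$. Put $X(s)=P(s)A'(\omega(s))P(s)$. Change the signs of suitable analytic eigenvalues of $X(s)$. This gives an analytic matrix $\tilde X$ on $\mathbb R$ that equals $|X|$ on an interval $(0,\varepsilon)$ and satisfies $\|\tilde X\|=\|X\|\le\text{const}\cdot\|\omega\|$. By (10),

$$\kappa(s)\|\omega(s)\|^2=2\langle\mathcal B\tilde X(s),\omega(s)\rangle$$

for small $s>0$. By analytic continuation, the rational function (11) is bounded on $\mathbb R$. Each $\mu\notin\{0,1\}$ with $k_\mu\ne0$ would give it a pole at $-1/\mu$. Therefore $\kappa=k_1$ is an integer. Since $0\preceq H_i\preceq I$ on $\Sigma$, the jump is locally constant on $\Sigma$, with value $0$ or $\pm1$.

The conclusions of Steps 3 and 4 below propagate along $\Sigma$ by analyticity. So in Steps 2–4 we may move $z$ slightly within $\Sigma$. By Lemma 2, we may assume that $H_1$ and $H_2$ have analytic eigenframes near $z$. We may also assume that their eigenvalue multiplicities are constant along $\Sigma$.

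*Step 2: transversal eigenspaces do not split.* Suppose that an eigenspace of $H_i(z)$ is not tangent to $\Sigma$. It contains a frame vector $e_b$ transversal to $\Sigma$. If $\mu_a(z)=\mu_b(z)$, then $\mu_a=\mu_b$ on $\Sigma$ near $z$. By (7) and Lemma 3,

$$(\mu_a-\mu_b)'e_b=(\mu_a-\mu_b)\langle e_a'e_a,e_b\rangle .$$

This is a linear differential equation along the integral curves of $e_b$, so $\mu_a\equiv\mu_b$ near $z$. Thus the eigenvalue has constant multiplicity near $z$. By (6) and Lemma 3, the trilinear form $F_i'''$ vanishes on its eigenspace at all nearby points.

*Step 3: the jump is not zero.* Suppose that $\kappa=0$, so that $l\ge3$. Take an eigenvector $v$ of $H_1(z)=H_2(z)$ with $\langle v,\nu\rangle\ne0$. Let $v_i(x)$ be the projection of $v$ onto the corresponding eigenspace of $H_i(x)$. The spectral projection of an isolated group of eigenvalues is analytic in the matrix, so $v_2-v_1=O(d^{\,l-2})$. By Step 2, $F_i'''[v_i,v_i,v_i]=0$ for $i=1,2$. Subtracting, we get

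$$l(l-1)(l-2)\,d^{\,l-3}\,w\,\langle\nabla d,v_1\rangle^3=O(d^{\,l-2}).$$

This forces $w=0$ on $\Sigma$, a contradiction.

*Step 4: the local formula.* Orient $\nu$ so that $\kappa=1$. From $0\preceq H_i\preceq I$ we get $H_1\nu=0$ and $H_2\nu=\nu$ on $\Sigma$. By Step 2, these two eigenvalues have constant multiplicity near $z$. By Lemma 3, they are constant along curves transversal to $\Sigma$, so they are identically $0$ and $1$. Thus $H_1$ and $I-H_2$ have constant rank. Applying (4) to $F_1$ and to $\frac12\|x\|^2-F_2$ gives, for small $|t|$,

$$\nabla F_1(z+t\nu)=G(z),\qquad \nabla F_2(z+t\nu)=G(z)+t\nu .$$

The same holds at nearby points of $\Sigma$. This proves (ii) for small $|t|$ and shows that $u:=\nabla F_2-\nabla F_1=d\nabla d$. Since $d$ is an eigenvalue of the matrix $\begin{pmatrix}0&u^T\\u&0\end{pmatrix}$, it is totally real. This proves (i).

*Step 5: the normal supports $C$.* Let $p=\Pi_C(z)$ and $T=T_C(p)$, with polar cone $T^\circ$. By Section 2.1,

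$$\Pi_T(h)-\Pi_T(-h)=h+\mathcal Sh$$

for a linear operator $\mathcal S$. It is symmetric because the left side is a gradient. For $y\in T$ we have $\mathcal Sy=-\Pi_T(-y)\in-T$. For $h\in T^\circ$ we have $\mathcal Sh=\Pi_{T^\circ}(-h)\in T^\circ$. Hence

$$0\ge\langle\mathcal Sh,y\rangle=\langle h,\mathcal Sy\rangle\ge0 .$$

Since $T$ has interior points, $\mathcal S$ vanishes on $T^\circ$.

For small $t>0$, Step 4 gives $\Pi_C(z+t\nu)=p$ and $\Pi_C(z-t\nu)=p-t\nu$. The first equality puts $\nu$ in the span of $T^\circ$, and the second puts $-\nu$ in $T$. So $0=\mathcal S(-\nu)=-\Pi_T(\nu)$, that is, $\nu\in T^\circ$. Therefore $\Pi_C(z+t\nu)=p$ for all $t\ge0$, which completes (ii). Part (iii) follows because $\langle\nu,z-p\rangle=\langle\nu,G(z)\rangle=0$. $\square$

Call $(t,c)$ an *eigenpair* of $x$ if $x=z+tc$ and $c=\nu(z)$ for some $z\in\Sigma$. When $C$ is the negative of a symmetric cone, the eigenpairs of a generic point are the pairs $(\lambda_j(x),c_j)$ of its spectral decomposition.

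For diagonal $A$, it is familiar that the kinks of (2) persist along entire hyperplanes. The next lemma replaces this fact for general $A$.

**Lemma 7** *There are an integer $k$ and a proper algebraic set $\Delta$ with the following properties. Call points outside $\Delta$ generic, and lines not contained in $\Delta$ admissible.*

(i) *Near a generic point, the eigenpairs are $(\lambda_j,c_j)$, $j=1,\dots,k$, where the $\lambda_j$ are distinct and analytic and $c_j=\nabla\lambda_j$. Each $\nabla^2\lambda_j$ has constant rank there, and each $\langle c_i,c_j\rangle$ vanishes either identically or nowhere.*

(ii) *On an admissible line $x+sv$, the eigenpairs at generic points are given by $k$ branches $(\lambda_j(s),c_j(s))$ that are analytic on $\mathbb R$ and satisfy $\lambda_j'=\langle c_j,v\rangle$.*

(iii) *At either end of the line, $\lambda_j(s)/s$ and $c_j(s)$ extend analytically in $1/s$ through $1/s=0$. The extension is one of the branches at the other end.*

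**Proof.** Let $q(t,x)$ be the product of the distinct minimal polynomials of the signed distances to the finitely many components of $\Sigma$. Then $q(t,z+t\nu(z))=0$ for small $t$, hence for all $t$. Outside a proper algebraic set, the roots $\lambda$ of $q$ are real, simple and analytic. Being conjugates of signed distances, they satisfy

$$\|\nabla\lambda\|=1,\qquad \det(I-\lambda\nabla^2\lambda)\not\equiv0 .$$

If $(t,c)$ is an eigenpair of such a point $x$, then some root satisfies $\lambda(x+sc)=t+s$ for small $s$. So $(t,c)=(\lambda(x),\nabla\lambda(x))$.

Where the determinant above is nonzero, the map $\pi(x)=x-\lambda(x)\nabla\lambda(x)$ is locally a submersion onto a hypersurface with normal $\nabla\lambda$. Every nowhere dense semialgebraic set lies in a proper algebraic set. We can therefore choose $\Delta$ so that, outside $\Delta$, the following hold for all roots:

- the determinant is nonzero and $\pi(x)\notin Y$;
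- the truth of the statement $\pi(x)\in\Sigma$ is locally constant;
- the conditions on ranks and inner products in (i) are satisfied.

Let $x\notin\Delta$. If $\pi(x)\in\Sigma$, then $\nabla\lambda(x)=\pm\nu(\pi(x))$. Otherwise $G$ is analytic at $\pi(x)$. Thus

$$\kappa(\pi(x),\nabla\lambda(x))\in\{0,1,-1\}. \tag{12}$$

This number is locally constant, and it equals $1$ exactly when $(\lambda,\nabla\lambda)$ is an eigenpair.

On an admissible line, including its point at infinity, the roots of $q$ have meromorphic branches by Rellich's theorem. So do their gradients $c=-\nabla_xq/\partial_tq$. Since $\|c\|=1$, the branches of $c$ are analytic. Since $\lambda'=\langle c,v\rangle$, the branches of $\lambda$ are analytic on $\mathbb R$ and have at most a simple pole at infinity.

Along one branch, $z(s)=x+sv-\lambda(s)c(s)$ is meromorphic. By Rellich's theorem, $P(z(s))$ agrees outside a discrete set with an analytic projection, also at infinity. By (10), the quantity (12) then agrees outside a discrete set with a continuous function. It is therefore constant along the branch, also through infinity. This proves (ii) and (iii). Any two generic points lie on an admissible line, so they have the same number $k$ of eigenpairs. $\square$

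By (ii), the decreasingly ordered eigenvalues $\lambda_1^\downarrow\ge\dots\ge\lambda_k^\downarrow$ are 1-Lipschitz on the generic points. We extend them continuously to $\mathbb V$. At every point of an admissible line they are the values of the $k$ branches. If $x$ is generic, the $j$th branch on the line $x+sc_j(x)$ is $(\lambda_j(x)+s,c_j(x))$.

**Theorem 8** *At every generic point $x$,*

$$x-\Pi_C(x)=\sum_{j=1}^k(\lambda_j(x))_+\,c_j(x), \tag{13}$$

*and the vectors $c_j(x)$ with $\lambda_j(x)>0$ are orthonormal. Consequently $C=\{x:\lambda_1^\downarrow(x)\le0\}$.*

**Proof.** Fix a generic point $o\in\operatorname{int}C\setminus Y$. Its eigenvalues are negative by Proposition 6(iii). For almost every $x$, the line $x(s)=o+s(x-o)$ misses $Y$ and is transversal to $\Sigma$. By continuity, it suffices to treat such $x$.

If $\lambda_j(s_0)=0$, then $x(s_0)$ is a limit of points $x(s)-\lambda_j(s)c_j(s)$ of $\Sigma$, so it lies in $\Sigma$. By the tubular neighborhood theorem, this branch equals $(d,\nabla d)$ near $s_0$. Conversely, $(d,\nabla d)$ is a branch at every crossing of $\Sigma$. Thus exactly one branch vanishes at each crossing, its zero is simple, and no branch vanishes elsewhere. By Proposition 6(i), the difference of the two sides of (13) is analytic along the line. It vanishes near $o$, so (13) holds.

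Suppose that $\lambda_i$ and $\lambda_j$ are both positive at $x$. Let $s_0$ be the infimum of those $s\in[0,1]$ at which both are positive. Exactly one of them, say $\lambda_j$, vanishes at $s_0$. For $s$ slightly smaller than $s_0$, the number $\lambda_j(s)$ is small and negative, and $\lambda_i(s)>0$. Proposition 6(ii) gives $G'c_j=0$ and $G'c_i=c_i$ there. Since $G'$ is symmetric, $\langle c_i(s),c_j(s)\rangle$ vanishes on an interval, hence for all $s$.

Finally, $\operatorname{dist}(x,C)^2=\sum_j(\lambda_j^\downarrow(x))_+^2$ holds at generic points, hence everywhere. $\square$

Call two distinct indices *linked* if $\langle c_i,c_j\rangle\ne0$. By Lemma 7, this relation is preserved by continuation along admissible lines, also through infinity. Call $\lim\lambda_j(s)/s$ the *slope* of a branch at an end of the line. Theorem 8 gives the following rule.

$(*)$ *Linked branches are never both positive. At an end of a line, their slopes cannot both be nonzero with the same sign.*

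For the second statement, note that such branches would both be positive on one side of the point at infinity.

**Proposition 9** *Each index is linked to at most one other. If $i$ and $j$ are linked, then $c_j=-c_i$, and $\lambda_i+\lambda_j$ is locally a negative constant.*

**Proof.** *Step 1: unlinked indices.* Suppose that $i\neq j$ are not linked at a generic point $x$. If $a^2+b^2=1$, then $a\lambda_i+b\lambda_j$ has a unit gradient. Its gradient lines are therefore straight, and $-b\lambda_i+a\lambda_j$ is constant on them. It follows that

$$\lambda_j(x+sc_i(x)+tc_j(x))=\lambda_j(x)+t$$

for small $s,t$. Since $\|\nabla\lambda_j\|=1$, the vector $c_j$ is constant on this piece of plane. Writing $\mathbb N_j=\ker\nabla^2\lambda_j$, we obtain

$$c_i\in\mathbb N_j\quad\text{whenever }i=j\text{ or }i,j\text{ are not linked}. \tag{14}$$

By (4) and analyticity, $c_j$ is constant and $\lambda_j$ is affine on every line through $x$ in $x+\mathbb N_j(x)$.

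*Step 2: behavior at infinity.* The limits

$$\ell_j(v)=\lim_{R\to\infty}\lambda_j^\downarrow(Rv)/R$$

exist for generic $v$. By the Lipschitz property they exist for all $v$, locally uniformly, and are continuous. We claim that no $\ell_j$ has a zero on a certain dense open set.

The number of vanishing $\ell_j$ is locally constant on a dense open set. Take a generic $v$ in that set. Near $v$, each $\ell_j$ is identically zero or bounded away from zero. Suppose that a branch on $\mathbb Rv$ satisfies $\lambda(R)/R\to0$, and let $c=\lim c(R)$. Then $\lambda(R)+\varepsilon R$ is an eigenvalue at $Rv+\varepsilon Rc(R)$. So $\varepsilon$ is one of the numbers $\ell_j(v+\varepsilon c)$ for every $\varepsilon>0$. This contradiction proves the claim.

Let $\mathcal O$ be a closed ball on which no $\ell_j$ has a zero. For all large $R$ and all $v\in\mathcal O$, no eigenvalue vanishes at $Rv$. Each branch on $\mathbb Rv$ then has the sign of its slope at $+\infty$. By $(*)$, linked eigenvalues have opposite signs at every generic point $Rv$ of this form.

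*Step 3: at most one partner.* Suppose that $j$ is linked to two indices $i,i'$ at $x$. By Step 2, the continuations of $\lambda_i$ and $\lambda_{i'}$ to any such point $Rv$ have the same sign. In particular, $i$ and $i'$ are not linked.

Put $w=c_i(x)-c_{i'}(x)$. By Step 1, their branches at $x+Rw$ have the values $\lambda_i(x)+R$ and $\lambda_{i'}(x)-R$. Choose $\mathcal O$ within distance $1/2$ of $w$. Choose a large $R$ and $v\in\mathcal O$ such that $x+Rw$ and $Rv$ are generic. The segment between these points has length at most $R/2+\|x\|$. Continuation along it gives $\lambda_i>0>\lambda_{i'}$ at $Rv$, a contradiction.

*Step 4: linked vectors are opposite.* Let $i,j$ be linked at $x$, and put

$$U=x+\bigcap_{l\ne i,j}\big(\mathbb N_l(x)\cap c_l(x)^\perp\big),$$

with $U=\mathbb V$ if $k=2$. On every line through $x$ in $U$, the branches with $l\ne i,j$ are constant. By (4), (14) and analyticity, $c_i(s)$ and $c_j(s)$ are parallel to $U$ on such a line.

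Thus the eigenvalues on $U$ consist of the constants $\lambda_l(x)$ and two continuous functions $\lambda^+\ge\lambda^-$. By $(*)$, $\lambda^-\le0$. On any admissible line in $U$, each of these distinct constants must be a branch, by analyticity. The other two branches give $\lambda^\pm$. Since generic points are dense in $U$, the functions $\lambda^\pm$ are 1-Lipschitz.

Let $x'\in U$ be generic, and let $(t,c)$ be either of its two remaining eigenpairs. Define the affine function $g(y)=t+\langle c,y-x'\rangle$ on $U$. The line $x'+sc$ lies in $U$, and $\lambda^-\le t+s\le\lambda^+$ on it. Hence

$$\lambda^+(y)\ge t+s-\|y-x'-sc\|,\qquad \lambda^-(y)\le t+s+\|y-x'-sc\|.$$

Letting $s\to+\infty$ and $s\to-\infty$, respectively, gives $\lambda^-\le g\le\lambda^+$. By density, $\lambda^+$ and $\lambda^-$ are the supremum and the infimum of all these affine functions. So

$$\Omega=\{y\in U:\lambda^+(y)=\lambda^-(y)\}$$

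is the set where they all agree, and it is an affine subspace.

On the line $x+sc_i(x)$, the branch $\lambda_i$ has slope $1$. By $(*)$, the slopes of $\lambda_j$ at both ends are nonpositive. So $\lambda_i-\lambda_j$ changes sign, and this line meets $\Omega$. The line $x+sc_j(x)$ meets $\Omega$ for the same reason.

On $\Omega$ the common value of the functions $g$ is affine and nonpositive, hence equal to a constant $t_0$. Therefore $c_i(x)$ and $c_j(x)$ are orthogonal to $\Omega$. Both lines must meet $\Omega$ at the orthogonal projection of $x$, which gives

$$(\lambda_i(x)-t_0)\,c_i(x)=(\lambda_j(x)-t_0)\,c_j(x).$$

As $\lambda_i(x)\ne\lambda_j(x)$, we conclude that $c_j=-c_i$. So $\lambda_i+\lambda_j$ is constant under continuation. It is negative, as we see by continuing to a generic interior point of $C$. $\square$

Fix a generic point $\bar x$. By Proposition 9, we can number the eigenpairs near $\bar x$ so that $c_1,\dots,c_r$ are orthonormal and each remaining $c_j$ is the negative of one of them. These vectors play the role of a Jordan frame. Put

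$$\mathfrak a=\bar x+\operatorname{span}\{c_1(\bar x),\dots,c_r(\bar x)\},\qquad \alpha_j(y)=\lambda_j(\bar x)+\langle c_j(\bar x),y-\bar x\rangle\quad(y\in\mathfrak a).$$

**Theorem 10** *There is an isoparametric family with normal space $\mathfrak a$ whose group $W$ permutes $\alpha_1,\dots,\alpha_k$, and such that $C$ is the union of the leaves that meet the box $\{y\in\mathfrak a:\alpha_j(y)\le0,\ j=1,\dots,k\}$.*

**Proof.** Let $M$ be a small connected piece of the level set of $(\lambda_1,\dots,\lambda_r)$ through $\bar x$. By (14) and Proposition 9, $\nabla^2\lambda_i\,c_j=0$ for all $i,j$. So $c_1,\dots,c_r$ form a parallel normal frame of $M$. The shape operators $-\nabla^2\lambda_i$ commute by the Ricci equation. Moreover, every branch is affine on every line normal to $M$.

Let $\theta\neq0$ be an eigenvalue of $\nabla^2\lambda_i(x)$ at $x\in M$, with unit eigenvector $u$. Put

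$$c=c_i(x),\qquad y=x-c/\theta,\qquad t=\lambda_i(x)-1/\theta .$$

We claim that $t$ is a multiple eigenvalue at $y$. Otherwise one 1-Lipschitz function $g$ gives the only eigenvalue near $t$ at all points near $y$. For small $\tau$, put

$$x'=x+\tau u,\qquad c'=c_i(x'),\qquad y'=x'+(t-\lambda_i(x'))c' .$$

Then $c'-c=\theta\tau u+O(\tau^2)$ and $y'-y=O(\tau^2)$. For a fixed small $s>0$, we have $g(y\pm sc)=g(y'\pm sc')=t\pm s$. Hence

$$2s\le\|y-y'\pm s(c+c')\|.$$

Squaring and adding the two inequalities gives $s\|c-c'\|\le\|y-y'\|$, which fails as $\tau\to0$. This proves the claim.

It follows that $\theta=(1-\langle c_i,c_j\rangle)/(\lambda_i-\lambda_j)$ for some $j\ne i$. These finitely many numbers are constant on $M$. Since the shape operators commute, the principal curvatures along any parallel normal field take values in a finite set. By continuity they are constant. So $M$ is isoparametric, and Theorem 4 applies.

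Near $\bar x$ we have $\lambda_j=\alpha_j\circ\gamma$. For each positive integer $l$, compare the continuous functions

$$\sum_j(\lambda_j^\downarrow)^l\qquad\text{and}\qquad\sum_j(\alpha_j\circ\gamma)^l .$$

The first is analytic on admissible lines. The second is analytic on the connected dense open set of Theorem 4(ii). If they agree on an open subset of a ball in that set, then they agree on the whole ball, by drawing lines from a generic point. Hence they agree everywhere, and the eigenvalues are constant on leaves.

On $\mathfrak a$ the eigenvalues are the distinct affine functions $\alpha_j$, so $W$ permutes these functions. The description of $C$ follows from Theorem 8. $\square$

**Remark 11** *Formula (13) has the form of the Jordan algebra formula used in [20], but no product or group action was assumed in deriving it. The classification results in Theorem 5 have not been used so far.*

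## 4 Classification of Clippable Sets

Let $B_r$ be the group of signed permutations of orthonormal coordinates $s_1,\dots,s_r$. Let $D_r$ be its subgroup with an even number of sign changes. We call the following sets *models*.

(a) The subsets $\{0\}$ and $\mathbb R$ of $\mathbb R$.

(b) The cone $\mathcal K$ and the order interval $(e-\mathcal K)\cap(-e+\mathcal K)$ of a simple Euclidean Jordan algebra with the trace inner product.

(c) A Euclidean unit ball, and the set $\{(u,v)\in\mathbb R^p\times\mathbb R^q:\|u\|+\|v\|\le\sqrt2\}$.

(d) The union of the $K$-orbits in $\mathfrak p$ through the cube $[-1,1]^r\subset\mathfrak a$. Here $\mathfrak g$ is simple of real rank $r\ge3$, and $\mathfrak a$ carries orthonormal coordinates in which the Weyl group is $B_r$ or $D_r$.

(e) The set
$$C_Q=\Big\{x:\ \|x\|^2+\sqrt{\tfrac12\big(\|x\|^4+Q(x)\big)}\le2\Big\},$$
where $Q$ is the Cartan–Münzner polynomial, with either sign, of an isoparametric hypersurface with four distinct principal curvatures in a sphere.

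The models (d) include the spectral norm balls of real, complex and quaternion matrices with at least three rows and three columns.

In (e), choose coordinates on $\mathfrak a$ in which $Q=\|x\|^4-8s_1^2s_2^2$. Then $C_Q$ is the union of the leaves through the square $[-1,1]^2$. Replacing $Q$ by $-Q$ rotates the coordinates by $\pi/4$.

Each model in (c)–(e) thus has the form $\{x:\max_j|s_j(x)|\le1\}$, where $s(x)=\gamma(x)$. In (c), $s(x)$ is $\|x\|$ or $(\|u\|\pm\|v\|)/\sqrt2$. By Theorem 4(ii), or directly in case (c), $\max_j|s_j|$ is the support function of the leaf through $(1,0,\dots,0)$. So these models are convex. The same distance formula gives

$$\operatorname{dist}(x,C)^2=\sum_j(|s_j(x)|-1)_+^2. \tag{15}$$

In particular, $C_Q$ is the convex hull of the leaf through $(1,1)$, which is a dilated focal submanifold.

**Theorem 12** *A nonempty closed convex subset of a finite-dimensional real inner product space is clippable if and only if it is congruent to an orthogonal product of positive multiples of models.*

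**Proof.** "$\Longleftarrow$" It suffices to treat each model. Case (a) is trivial. Case (b) follows from (1), applied to $t_+$ and to

$$\psi(t)=\max(-1,\min(t,1)).$$

For the other cases, let $[t]$ denote the unit mass at $t$. Let $\mathcal M$ be the real linear span of the maps that send $x$ to the eigenvalue counting measure of $A(x)$, where $A$ is a linear map into symmetric matrices. The space $\mathcal M$ contains $[0]$ and is closed under dilation. It is also closed under convolution, by the Kronecker sum $A_1\otimes I+I\otimes A_2$.

Put $\chi_x=\sum_j([s_j(x)]+[-s_j(x)])$. Suppose that $\chi\in\mathcal M$, with coefficients $a_i$ and linear maps $A_i$. Then (15) equals $\sum_ia_i\operatorname{tr}\big((A_i(x)-I)_+^2\big)$. Taking gradients gives

$$\Pi_C(x)=x-\sum_ia_iA_i^*\big((A_i(x)-I)_+\big),$$

so $C$ is clippable.

If a rectangular matrix $X(x)$ is linear in $x$, then the nonzero eigenvalues of $\begin{pmatrix}0&X^T\\X&0\end{pmatrix}$ are its nonzero singular values with both signs. In particular, $[\|x\|]+[-\|x\|]$ belongs to $\mathcal M$. A convolution and a dilation settle (c).

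In (d), the coordinates are unique up to signed permutations, except for $D_4$. In that case $\mathfrak g$ is $\mathfrak{so}(4,4)$ or $\mathfrak{so}(8,\mathbb C)$, and triality makes the three possible sets congruent. The classification of simple real Lie algebras [9, Chapter X] leaves three cases.

*Case 1:* $\mathfrak g$ is one of $\mathfrak{so}(p,q)$, $\mathfrak{su}(p,q)$, $\mathfrak{sp}(p,q)$, $\mathfrak{sp}(r,\mathbb R)$, $\mathfrak{sp}(r,\mathbb C)$, $\mathfrak{so}(p,\mathbb C)$ and $\mathfrak{so}^*(2p)$. In the defining representation, $x\in\mathfrak p$ is a Hermitian matrix. Up to a common factor and additional zeros, its eigenvalues are the numbers $\pm s_j(x)$, all with the same multiplicity. So $\chi\in\mathcal M$.

*Case 2:* $\mathfrak g=\mathfrak{sl}(4,\mathbb H)$, with group $A_3=D_3$. Here $x$ is a traceless quaternion Hermitian matrix with eigenvalues $\xi_1,\dots,\xi_4$. The numbers $\pm s_j$ are the six sums $\xi_a+\xi_b$ with $a<b$. With $\eta=\sum_a[\xi_a]$, we have

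$$2\chi=\eta*\eta-\sum_a[2\xi_a]\in\mathcal M .$$

*Case 3:* $\mathfrak g=\mathfrak e_{7(-25)}$. We give a direct analogue of (1). This algebra is of Hermitian type, so $\mathfrak k$ has a central element $Z$ for which $J=\operatorname{ad}Z$ satisfies $J^2=-I$ on $\mathfrak p$. The coordinate vectors $e_1,e_2,e_3$ of $\mathfrak a$ come from strongly orthogonal roots, and the spans of $e_j,Je_j,[e_j,Je_j]$ are commuting copies of $\mathfrak{sl}(2,\mathbb R)$ [9, Chapter VIII]. Hence there is $\beta>0$ such that, for $x=\sum_js_je_j$,

$$(\operatorname{ad}x)Z=-\sum_js_jJe_j,\qquad(\operatorname{ad}x)^2Je_j=\beta^2s_j^2Je_j .$$

The operator $\operatorname{ad}x$ is symmetric for the inner product defined by the Cartan involution. Since $\psi$ is odd,

$$\beta J\,\psi(\beta^{-1}\operatorname{ad}x)Z=\sum_j\psi(s_j)e_j=\Pi_C(x),$$

where the last equality follows from (15). The two outer expressions are $K$-equivariant, so they agree on all of $\mathfrak p$.

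It remains to treat (e). Here

$$\chi*\chi=\sum_{j=1}^2([2s_j]+[-2s_j])+4[0]+2\sum_{\pm,\pm}[\pm s_1\pm s_2].$$

So it suffices to prove $\chi\in\mathcal M$ for one sign of $Q$. The two orbit families in Theorem 5(iv) are handled as in Case 1. For the polynomial (9), put

$$X(x)=\tfrac1{\sqrt2}\,[\,x\ \ S_0x\ \cdots\ S_kx\,],\qquad b_i=\langle S_ix,x\rangle . \tag{16}$$

Then

$$X^TX=\frac12\begin{pmatrix}\|x\|^2&b^T\\ b&\|x\|^2I\end{pmatrix}.$$

Two eigenvalues of this matrix are $\frac12(\|x\|^2\pm\|b\|)$, which are $s_1^2$ and $s_2^2$. The remaining $k$ eigenvalues equal $\frac12\|x\|^2$. Their contribution belongs to $\mathcal M$ by case (c), and subtracting it gives $\chi\in\mathcal M$.

"$\Longrightarrow$" After splitting off factors $\{0\}$, we may assume that $C$ has interior points and $C\ne\mathbb V$. Apply Theorem 10. Put the origin at the point of $\mathfrak a$ where $\alpha_j=0$ for each index without a partner, and $\alpha_i=\alpha_j$ for each linked pair. This point is fixed by $W$. In the coordinates $s_i$ along $c_1,\dots,c_r$, the functions $\alpha_j$ are single functions $s_i$ and pairs $\pm s_i-\rho_i$ with $\rho_i>0$.

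Hence $W$ consists of signed permutations. Its reflections have the form $s_i\mapsto-s_i$ or $s_i\leftrightarrow\pm s_j$. Divide the coordinate axes into $W$-orbits, called blocks. Then $W$ is a product of groups acting on the blocks. By Theorem 4(iii), $C$ is the orthogonal product of a subspace and one set for each block.

Consider a block of size $l$. Its box is $(-\infty,0]^l$ or $[-\rho,\rho]^l$. In the first case its group is the symmetric group. In the second case, choose a spanning tree of reflections $s_i\leftrightarrow\pm s_j$, and change signs of coordinates to make them transpositions. The group then contains the symmetric group. Being generated by reflections, it is the symmetric group, $D_l$ or $B_l$.

Suppose that it is the symmetric group. The factor is a fixed line times a family of type $A_{l-1}$. This family consists of the isospectral sets of traceless elements in a simple Euclidean Jordan algebra of rank $l$. This is trivial for $l=1$, and it follows from Theorem 5(i) and (iii) for $l=2,3$. For $l\ge4$ it follows from Theorem 5(v), because the simple algebras with this Weyl group are $\mathfrak{sl}(l,\mathbb F)$ with $\mathbb F=\mathbb R,\mathbb C,\mathbb H$. An isometry normalizing $A_{l-1}$ is a permutation up to sign. So, after a possible sign change on the traceless part, the $s_i$ are the Jordan eigenvalues. The factor is therefore similar to a model (b).

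The groups $B_1$ and $D_2=A_1\times A_1$ give the two models (c), by Theorem 5(i). The group $B_2$ gives (e), by Theorem 5(ii). The groups $B_l$ and $D_l$ with $l\ge3$ are irreducible and give (d), by Theorem 5(v). $\square$

**Remark 13** *Representations of $\mathfrak g$ were used by Kobert and Scheiderer [11] to describe convex hulls of orbits by linear matrix inequalities. Theorem 12 shows that a clipping formula is much rarer than such a description. For example, the only polyhedral models are boxes, so a polyhedron is clippable if and only if it is an orthogonal product of intervals. On the other hand, (16) treats the inhomogeneous families of [8] with explicit matrices. By [19], the projection over every model is strongly semismooth.*

For cones, the conclusion remains true for a much wider class of formulas.

**Theorem 14** *Let $C$ be closed and convex, and let $p\in C$. Suppose that near $p$,*

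$$\Pi_C(x)=\Psi\big(x,\phi(A(x))\big), \tag{17}$$

*where $A:\mathbb V\to\mathbb S^m$ is differentiable at $p$, $\Psi$ is differentiable at $(p,\phi(A(p)))$, and $\phi$ has finite left and right derivatives at the eigenvalues of $A(p)$. Then $T_C(p)$ is the orthogonal sum of a subspace and a cone that is symmetric in its linear span. In particular, a closed convex cone has a representation (17) near the origin if and only if it is such a sum, and in that case it is clippable.*

**Proof.** Let $\xi_i$ be the distinct eigenvalues of $A(p)$. Choose $\beta_i$ so that $\phi(t)-\sum_i\beta_i|t-\xi_i|$ is differentiable at each $\xi_i$. By [20, Theorem 13], Löwner's operator of this difference is differentiable at $A(p)$. By Section 2.1 and the chain rule, $\Pi_{T_C(p)}=\Pi_C'(p;\cdot)$ is a clipping map.

Apply Theorem 12 to $T_C(p)$. This cone equals its recession cone, to which bounded factors contribute nothing. The remaining factors are lines and symmetric cones. The converse follows from (1), because a symmetric cone is an orthogonal product of irreducible ones, each carrying a multiple of its trace inner product [7]. $\square$

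**Remark 15** *Sun and Sun [20, Question 7] asked about projections over homogeneous and hyperbolic cones. Theorem 14 does not decide their semismoothness. It shows that the reduction (1) has no counterpart at the apex of any nonsymmetric pointed cone, even with nonlinear differentiable maps and another directionally differentiable function $\phi$.*

## 5 Conclusions

We have determined the closed convex sets whose metric projection is an affine image of one semidefinite projection of an affine matrix function. Such a formula forces a spectral decomposition with orthonormal frames. For cones, this decomposition comes from a Euclidean Jordan algebra. For bounded sets, it can also come from a symmetric space or an inhomogeneous isoparametric family. The following questions are left open.

**Question 1.** What is the least matrix size needed for each model? Formula (1) gives size $27$ for the exceptional cone.

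**Question 2.** Theorem 14 treats general functions $\phi$ for cones. Do further bounded sets appear if $t_+$ in Definition 1 is replaced by an arbitrary locally Lipschitz function?

**Question 3.** Our construction of the formulas uses Theorem 5. Is there a single construction, in the spirit of (1), that works for all models without a classification?

**Question 4.** Which closed convex functions have a proximal mapping that is a clipping map?
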